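# Quadric Kernels and the Convergence of Cyclic Bregman Projections and Forward–Backward Splitting in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Hilbert space, cyclic projections onto compact convex sets converge to a cycle even when the sets have no common point. We determine all Bregman distances with this property. Let the kernel $f$ be continuous, strictly convex and Gâteaux differentiable on an open convex subset of a real Banach space of dimension at least two. We prove that cyclic Bregman projections converge for every finite family of compact convex sets if and only if the graph of $f$ lies on a quadric. In that case the projections are nonexpansive for a Euclidean, spherical or hyperbolic metric. In every other case, some product of projections onto segments interchanges two points. We then study forward–backward splitting with Bregman inverse strongly monotone operators. For a strongly convex kernel defined on a whole reflexive space of dimension at least three, this method converges on all solvable problems if and only if the kernel is quadratic. Relaxation and Halpern anchoring do not change the conclusion. In particular, a recent strong convergence theorem for an accelerated Tseng method fails, in dimension at least three, for every non-quadratic kernel that it admits.

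**2020 Mathematics Subject Classifications:** 47H09, 47J25, 47H05, 46C15, 52A20

**Key Words and Phrases:** Bregman distance, cyclic projections, inconsistent feasibility, Bregman inverse strongly monotone operator, quadric, reflexive Banach space.

## 1. Introduction

Let $C_1,\dots,C_m$ be nonempty compact convex subsets of a Hilbert space, with metric projections $P_{C_i}$. The sequence

$$x_{n+1}=P_{C_m}\cdots P_{C_1}x_n \tag{1}$$

converges whether or not the sets intersect. This goes back to Cheney and Goldstein [1] for two sets and to Gubin, Polyak and Raik [2] in general; see the survey [3]. The proofs rest on the nonexpansiveness of metric projections. In dimension at least three, that property characterizes inner product spaces [4].

Bregman [5] replaced the squared norm by a distance $D_f$ generated by a convex function $f$. A Bregman projection does not increase the Bregman distance from any point of its range. This gives a convergence theory for sets with a common point [5, 6], but it does not control (1) when the intersection is empty. For two disjoint sets, Csiszár and Tusnády [7] and Bauschke, Combettes and Noll [8] obtained convergence for certain jointly convex distances. They use a different method, which minimizes $D_f$ alternately in its first and second variables.

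The same difficulty is present in the problem

$$\text{find } x\in E \text{ such that } 0\in Gx+Bx, \tag{2}$$

where $E$ is a reflexive Banach space, $G$ is maximal monotone and $B$ is Bregman inverse strongly monotone [9]. Its solutions are the fixed points of the forward–backward map $T=\mathrm{Res}^f_G\circ B^f$, whose two factors need not have a common fixed point. Ogbuisi and Izuchukwu [10] and Orouji et al. [11] based projection algorithms on this map. Bùi and Combettes [12] proved convergence of Bregman forward–backward splitting under a different hypothesis on the operators.

Recently, Jude, Ugwunnadi, Ali and Aphane [13] proposed an accelerated Tseng method for common solutions of (2), a variational inequality and fixed point problems. One of their aims was to remove the shrinking sets used in [10, 11]. When only (2) is present, the weights are constant and the inertial term is omitted, their method becomes

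$$\nabla f(x_{n+1})=\alpha_n\nabla f(u)+(1-\alpha_n)\big[(1-\sigma)\nabla f(x_n)+\sigma\nabla f(Tx_n)\big]. \tag{3}$$

Their analysis uses the assertion [13, Lemma 1], quoted from [10], that $T$ does not increase the Bregman distance from solutions of (2).

These works lead to three questions.

(i) For which $f$ does (1) always converge when the projections are Bregman projections?

(ii) For which $f$ is there a metric that makes Bregman projections nonexpansive?

(iii) For which $f$, and in which spaces, does (3) solve (2)?

Theorem 1 answers (i) and (ii) in dimension at least two, for compact convex sets and for metrics that increase strictly along rays. Both answers are the same: the graph of $f$ must lie on a quadric. No second derivatives are assumed. Besides quadratic functions, the class contains $\sqrt{1+\|x\|^2}$ and $-\sqrt{1-\|x\|^2}$ in Hilbert space.

Theorem 2 answers (iii) for strongly convex kernels on reflexive spaces of dimension at least three. Only quadratic kernels work, so the space must be isomorphic to a Hilbert space. Theorem 3 shows that two sets suffice for the negative part of (i) in dimension at least four, when $f$ is smooth with positive definite Hessian.

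Several ingredients have classical origins. It is known that a symmetric Bregman distance comes from a quadratic function (see [14]), and weighted Bregman distances are studied as conformal divergences in [15]. Turning a vector by many small projections is a familiar Hilbert space device (see, for example, [16]). Lemma 8 adapts the classical recognition of quadrics from their plane sections [17]. The tensor computation in Theorem 3 is a form of the Maschke–Pick–Berwald theorem [18]. We prove the versions that we need.

## 2. Preliminaries

Throughout, $E$ is a real Banach space and $U\subset E$ is nonempty, open and convex.

**Definition 1.** A *kernel* is a continuous, strictly convex, Gâteaux differentiable function $f:U\to\mathbb R$. Its Bregman distance is

$$D(x,y)=D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$

For a nonempty compact convex set $C\subset U$, the *Bregman projection* $P_Cx$ is the unique minimizer of $D(\cdot,x)$ on $C$.

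The next lemma collects standard facts (see [6] and [19, Sections 25–26]).

**Lemma 1.** *Let $f$ be a kernel.*

*(i) $D$ is continuous on $U\times U$ and positive off the diagonal. The function $D(x,\cdot)$ is strictly increasing along each ray from $x$.*

*(ii) A point $y\in C$ equals $P_Cx$ if and only if $\langle\nabla f(x)-\nabla f(y),z-y\rangle\le0$ for all $z\in C$. Equivalently,*

$$D(z,x)\ge D(z,y)+D(y,x)\qquad(z\in C). \tag{4}$$

*(iii) If $\dim E<\infty$, then $P_C$ is continuous and $\nabla f$ is a homeomorphism of $U$ onto an open set $U^*$. The convex conjugate $g$ of $f$ is $C^1$ on $U^*$, with $\nabla g=(\nabla f)^{-1}$. For $\xi=\nabla f(x)$ and $\eta=\nabla f(y)$,*

$$D(x,y)=f(x)+g(\eta)-\langle\eta,x\rangle=D_g(\eta,\xi). \tag{5}$$

**Definition 2.** Let $h$ be a function on an open subset of $E$. For each point $x$ of its domain write $X=(1,x,h(x))\in\mathbb R\times E\times\mathbb R$, and likewise $Y,Z$ for $y,z$. Put $e=(0,0,1)$. The graph of $h$ *lies on a quadric* if there is a nonzero symmetric bilinear form $[\cdot,\cdot]$ with $[X,X]=0$ for all $x$. Equivalently, a nonzero polynomial of degree at most two vanishes on the graph. We call $h$ *quadratic* if it is itself a polynomial of degree at most two.

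**Lemma 2.** *Let $h$ be Gâteaux differentiable on a nonempty open subset of $E\ne\{0\}$, with $D_h>0$ off the diagonal. The following are equivalent.*

*(i) The graph of $h$ lies on a quadric.*

*(ii) There is a positive function $w$ with $w(y)D_h(x,y)=w(x)D_h(y,x)$ for all $x,y$.*

*(iii) For all $x,y,z$,*

$$D_h(x,y)D_h(y,z)D_h(z,x)=D_h(y,x)D_h(z,y)D_h(x,z). \tag{6}$$

*In this case the form and the weight can be chosen so that*

$$[Y,e]=-w(y),\qquad [X,Y]=-w(y)D_h(x,y). \tag{7}$$

*Proof.* Since $h$ is not affine, the vectors $X$ span $\mathbb R\times E\times\mathbb R$.

Assume (i) and put $w(y)=-[Y,e]$. Differentiating $[Y,Y]=0$ along lines shows that $Y$ is orthogonal to every vector $(0,v,\langle\nabla h(y),v\rangle)$. Since

$$X=Y+(0,x-y,\langle\nabla h(y),x-y\rangle)+D_h(x,y)e,$$

we obtain (7). By symmetry of the form, $w$ is everywhere positive, everywhere negative or identically zero. In the last case the form would vanish. Changing its sign if necessary gives (ii).

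Assume (ii). The function $c(x,y)=w(y)D_h(x,y)$ is symmetric and, for fixed $y$, is a linear function of $X$. Hence $[X,Y]=-c(x,y)$ extends to a well-defined nonzero symmetric bilinear form, and (i) holds.

Clearly (ii) implies (iii). If (iii) holds, fix a point $o$ and put $w(o)=1$ and $w(x)=D_h(x,o)/D_h(o,x)$ for $x\neq o$. This weight satisfies (ii). ∎

**Definition 3.** Let $E$ be reflexive and let $f:E\to\mathbb R$ be a strongly convex kernel. Then $\nabla f:E\to E^*$ is a bijection with Lipschitz inverse $\nabla f^*$. The *resolvent* of a maximal monotone operator $G$ and the *antiresolvent* of a map $B:E\to E^*$ are

$$\mathrm{Res}_G^f=(\nabla f+G)^{-1}\circ\nabla f,\qquad B^f=\nabla f^*\circ(\nabla f-B).$$

The map $B$ is *Bregman inverse strongly monotone* if $\langle Bx-By,B^fx-B^fy\rangle\ge0$ for all $x,y\in E$.

## 3. Main Results

We make the following assumptions.

(A1) $E$ is a real Banach space with $\dim E\ge2$.

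(A2) $f:U\to\mathbb R$ is a kernel.

**Algorithm 1.** Choose nonempty compact convex sets $C_1,\dots,C_m\subset U$ and a point $x_1\in U$. For $n\geq1$, compute $x_{n+1}=P_{C_m}\cdots P_{C_1}x_n$, using Bregman projections.

We first treat kernels whose graph lies on a quadric. We then show that convergence of Algorithm 1 forces this condition.

### 3.1. Kernels whose graph lies on a quadric

In this subsection the form and the weight $w$ satisfy (7) with $h=f$. Put

$$c(x,y)=w(y)D(x,y),\qquad \rho(x,y)=\frac{c(x,y)}{w(x)w(y)}=\frac{D(x,y)}{w(x)},\qquad \kappa=-[e,e].$$

Both $c$ and $\rho$ are symmetric.

**Lemma 3.** *For all $x,x',y,y'\in U$, Ptolemy's inequality holds:*

$$\sqrt{c(x,y')c(x',y)}\le\sqrt{c(x,x')c(y,y')}+\sqrt{c(x,y)c(x',y')}. \tag{8}$$

*Moreover, the following strictly increasing function of $\rho$ is a metric on $U$:*

$$d=\begin{cases}\kappa^{-1/2}\arccos(1-\kappa\rho),&\kappa>0,\\ \sqrt{2\rho},&\kappa=0,\\ |\kappa|^{-1/2}\operatorname{arcosh}(1-\kappa\rho),&\kappa<0.\end{cases} \tag{9}$$

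*Proof.* Fix $z\in U$. The hyperplane $Z^\perp$ consists of the vectors $sZ+(0,v,\langle\nabla f(z),v\rangle)$. Since $[X-Z,X-Z]=2c(x,z)$, the square of such a vector is

$$\lim_{t\to0}2t^{-2}c(z+tv,z)\ge0.$$

Thus the form is positive semidefinite on $Z^\perp$.

For $x,y\ne z$, the vector $X/c(x,z)-Y/c(y,z)$ lies in $Z^\perp$ and has square $2c(x,y)/(c(x,z)c(y,z))$. The square root of this expression therefore satisfies the triangle inequality. Taking $z=y'$ and clearing denominators gives (8). If one of $x,x',y$ equals $y'$, then (8) is immediate.

The form has no negative definite plane, because it is semidefinite on a hyperplane. Hence it is positive semidefinite on $v^\perp$ whenever $[v,v]<0$.

Suppose $\kappa=0$. Then the form is positive semidefinite on $e^\perp$. Indeed, if $v\in e^\perp$ had negative square, the null vector $e\in v^\perp$ would be orthogonal to both $v^\perp$ and $v$, contradicting (7). Now $X/w(x)-Y/w(y)$ lies in $e^\perp$ and has square $2\rho(x,y)$, so $d$ is a metric.

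Suppose $\kappa\neq0$. The vectors $X^\circ=X/w(x)-e/\kappa$ lie in $e^\perp$ and satisfy

$$\kappa[X^\circ,Y^\circ]=1-\kappa\rho(x,y).$$

For $\kappa>0$ they lie on a sphere in the semidefinite space $e^\perp$. For $\kappa<0$ they lie on one sheet of a hyperboloid in a space with exactly one negative direction. Formula (9) is the corresponding spherical or hyperbolic distance. ∎

**Lemma 4.** *Let $y=P_Cx$ and $y'=P_Cx'$. Then $d(y,y')\le d(x,x')$. If equality holds and $x\ne x'$, then $y'-y$ is a positive multiple of $x'-x$.*

*Proof.* We may assume $y\neq y'$. By (4),

$$c(x,y')\ge\frac{w(x)}{w(y)}c(y,y')+c(x,y),\qquad c(x',y)\ge\frac{w(x')}{w(y')}c(y,y')+c(x',y').$$

The Cauchy–Schwarz inequality gives

$$\sqrt{c(x,y')c(x',y)}\ge\sqrt{\frac{w(x)w(x')}{w(y)w(y')}}\;c(y,y')+\sqrt{c(x,y)c(x',y')}.$$

Comparing with (8), we get $\rho(y,y')\le\rho(x,x')$.

Suppose that equality holds, and put $a=y'-y$. The projection onto the segment $[y,y']$ sends $x$ to $y$. It sends to $y'$ every $z$ with $\langle\nabla f(z)-\nabla f(x'),a\rangle\ge0$. By the first part, $x'$ minimizes $D(x,z)$ among these $z$.

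Restrict $f$ to $x+\operatorname{span}\{a,x'-x\}$ and use the gradient of the restriction as the coordinate. By Lemma 1(iii), this coordinate ranges over an open set, and in it $D(x,\cdot)$ has gradient $x'-x$ at $x'$. Hence $\langle\zeta,x'-x\rangle\ge0$ whenever $\langle\zeta,a\rangle\ge0$. Thus $x'-x$ is a positive multiple of $a$. ∎

### 3.2. Moving a pair of points in the plane

In this subsection $E=\mathbb R^2$ and $f$ is an arbitrary kernel. Put

$$\Delta(x,r)=\{y\in U:D(x,y)\le r\},\qquad S(x,r)=\{y\in U:D(x,y)=r\}.$$

Suppose that $r>0$ and $\Delta(x,r)$ is compact. Then $S(x,r)$ meets each ray from $x$ exactly once. Let

$$V_x(\eta)=f(x)+g(\eta)-\langle\eta,x\rangle.$$

The compact set $\nabla f(\Delta(x,r))=U^*\cap\{V_x\le r\}$ is open and closed in the convex set $\{V_x\le r\}$, so the two sets coincide. Its boundary $\nabla f(S(x,r))$ is a closed convex $C^1$ curve, with outer normal $y-x$ at the point $\nabla f(y)$. Distinct points have distinct normal directions. Hence this curve meets each line in at most two points.

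For $x\ne\tilde x$, the function $z\mapsto D(z,x)-D(z,\tilde x)$ is affine. We call its zero line the *bisector* of $x$ and $\tilde x$. It is orthogonal to $\nabla f(x)-\nabla f(\tilde x)$ and crosses the open segment between $x$ and $\tilde x$.

Fix $o\in U$. On a small circle centred at $o$, the function $D(x,\cdot)$ is bounded away from zero, uniformly for $x$ near $o$. By Lemma 1(i), the set $\Delta(x,r)$ lies inside that circle when $x$ is near $o$ and $r$ is small. We can therefore choose open discs $O\subset W$ centred at $o$, with $\overline W\subset U$, and $r_0>0$ such that:

- $\Delta(x,D(x,y))$ is compact for all $x,y\in W$;
- $\Delta(x,r_0)$ is a compact subset of $W$ for all $x\in O$.

Call a pair $(x,y)$ *short* if $x\in O$ and $0<D(x,y)<r_0$.

For $p,q\in U\times U$, write $p\to q$ if some finite product of projections onto segments in $U$, applied to both coordinates, carries $p$ to $q$. Write $p\succeq q$ if $q$ is in the closure of $\{q':p\to q'\}$. The relation $\succeq$ is transitive because projections are continuous. Write $p\sim q$ if $p\succeq q\succeq p$. All three relations are preserved when the coordinates of both pairs are swapped.

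**Lemma 5.**

*(i) Let $x,y\in W$. If $D(x,y')<D(x,y)$, then $(x,y)\to(x,y')$. If $D(x,y')\le D(x,y)$, then $(x,y)\succeq(x,y')$.*

*(ii) Every short pair satisfies $(x,y)\sim(y,x)$.*

*(iii) If $(x,y)$ is short, $p\succeq(x,y)$ and $D(x,y')<D(x,y)$, then $p\to(x,y')$.*

*Proof.* (i) The projection onto $[x,z']$ fixes $x$. It sends $z$ to $z'$ whenever

$$\langle\nabla f(z)-\nabla f(z'),z'-x\rangle\ge0. \tag{10}$$

We may assume $y'\ne x$. On the convex set $\{V_x\le D(x,y)\}$, punctured at $\nabla f(x)$, the function $V_x$ has positive radial derivative. The polar angle about $\nabla f(x)$ and the value of $V_x$ are therefore $C^1$ coordinates there.

Interpolating these coordinates linearly gives a $C^1$ path $\zeta:[0,1]\to U^*$ from $\nabla f(y)$ to $\nabla f(y')$. With $z(t)=\nabla g(\zeta(t))$, it satisfies

$$\langle\zeta'(t),z(t)-x\rangle=\frac{d}{dt}V_x(\zeta(t))=D(x,y')-D(x,y)<0.$$

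By uniform continuity, consecutive points $z(t_i),z(t_{i+1})$ of a sufficiently fine partition satisfy (10). This proves the first claim. The second follows by approximating $y'$ along $[x,y']$.

(ii) The bisector of $x$ and $y$ meets $S(x,D(x,y))$ at some point $z\in W$. By (i),

$$(x,y)\sim(x,z)\sim(y,z).$$

Again by (i), the pairs $(y,z)$ and $(y,x)$ are comparable. Thus $(x,y)\succeq(y,x)$ or $(y,x)\succeq(x,y)$. Swapping coordinates turns each of these relations into the other.

(iii) Choose $r$ with $D(x,y')<r<D(x,y)$. There is a pair $(x_1,y_1)\in W\times W$ with $p\to(x_1,y_1)$, so close to $(x,y)$ that

$$D(x_1,z)<D(x_1,y_1)\qquad\text{for all }z\in S(x,r).$$

If $x_1=x$, apply (i). Otherwise choose $z\in S(x,r)$ so that $x$ lies between $z$ and $x_1$. Then $D(z,x)<D(z,x_1)$, and (i) gives

$$(x_1,y_1)\to(x_1,z)\to(x,z)\to(x,y').\qquad∎$$

**Lemma 6.** *Assume one of the following:*

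*(a) no finite product of projections onto segments interchanges two distinct points;*

*(b) all projections onto segments are nonexpansive for a metric $d$ such that each $d(x,\cdot)$ is strictly increasing along rays from $x$.*

*Then, for short pairs,*

$$(x,y)\sim(x,y')\iff D(x,y)=D(x,y'). \tag{11}$$

*Proof.* The implication from right to left is Lemma 5(i). Suppose that $(x,y)\sim(x,y')$ and $D(x,y)<D(x,y')$.

By Lemma 5(ii), $(y,x)\succeq(x,y')$. Lemma 5(iii) then gives $(y,x)\to(x,y)$, so (a) fails. Lemma 5(iii) also gives $(x,y)\to(x,y'')$ for a point $y''$ slightly beyond $y$ on the ray from $x$. So (b) fails too. ∎

The next lemma is the central step. It extracts linear structure from (11) without differentiating $\nabla f$.

**Lemma 7.** *Assume (11) for short pairs. Then $\Gamma=\nabla f(S(x_0,r))$ is an ellipse for all $x_0\in O$ and $0<r<r_0$.*

*Proof.* The pairs $(x_0,y)$ with $y\in S(x_0,r)$ belong to one equivalence class $\mathcal C$. For $x\ne x_0$ near $x_0$, the bisector of $x$ and $x_0$ meets $S(x_0,r)$ at a point $y$. By Lemma 5(i), $(x,y)\in\mathcal C$. Put $r(x)=D(x,y)$ and $r(x_0)=r$. Then $r(x)\to r$ as $x\to x_0$. By (11), for $x$ near $x_0$, a short pair $(x,y)$ belongs to $\mathcal C$ exactly when $D(x,y)=r(x)$.

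Define affine functions on $\mathbb R^2$ by

$$\ell_x(\eta)=\langle\eta,x\rangle-f(x)+r(x).$$

Let $x\ne\tilde x$ be near $x_0$. Their bisector meets $S(x,r(x))$ at points $y^+$ and $y^-$, one on each side of its intersection with $[x,\tilde x]$. The pairs $(\tilde x,y^\pm)$ are short and equivalent to $(x,y^\pm)$. Hence $D(\tilde x,y^\pm)=r(\tilde x)$. By (5),

$$(\ell_x-\ell_{\tilde x})(\nabla f(y^\pm))=0. \tag{12}$$

For $b\ne0$, the line $x_0+b^\perp$ meets $S(x_0,r)$ in two points. Their images under $\nabla f$ are the two points of $\Gamma$ where the tangent is parallel to $b$. Let $N(b)$ be the one-dimensional space of affine functions that vanish at these two points. Since no three points of $\Gamma$ are collinear,

$$N(b)\cap N(b')=\{0\}\quad\text{if $b,b'$ are linearly independent.} \tag{13}$$

For $v\in\mathbb R^2$ and small $\varepsilon>0$, put

$$x_\varepsilon(v)=\nabla g(\nabla f(x_0)+\varepsilon v),\qquad \Lambda_\varepsilon(v)=\frac{\ell_{x_\varepsilon(v)}-\ell_{x_0}}{\|\ell_{x_\varepsilon(e_1)}-\ell_{x_0}\|}.$$

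Here $e_1,e_2$ is the standard basis, and the norm on affine functions is arbitrary.

Fix $v\ne v'$. The bisector of $x_\varepsilon(v)$ and $x_\varepsilon(v')$ is orthogonal to $v-v'$. As $\varepsilon\to0$, the corresponding points $y^\pm$ therefore tend to the two points of $S(x_0,r)$ on $x_0+(v-v')^\perp$. By (12), the line spanned by the nonzero function $\Lambda_\varepsilon(v)-\Lambda_\varepsilon(v')$ tends to $N(v-v')$.

Pass to a sequence $\varepsilon\to0$ along which $\Lambda_\varepsilon(e_1)$ converges. If $v\notin\mathbb Re_1$, then

$$\Lambda_\varepsilon(e_1)=\Lambda_\varepsilon(v)+\big(\Lambda_\varepsilon(e_1)-\Lambda_\varepsilon(v)\big)$$

is a decomposition along two lines with distinct limits. Hence $\Lambda_\varepsilon(v)$ converges. For nonzero $v\in\mathbb Re_1$, repeat this argument with $e_2$ in place of $e_1$. The limit map $\Lambda$ satisfies

$$\Lambda(0)=0,\qquad\Lambda(e_1)\ne0,\qquad\Lambda(v)-\Lambda(v')\in N(v-v')\quad(v\ne v').$$

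We claim that $\Lambda$ is linear. For independent $v,v'$,

$$\Lambda(v+v')-\Lambda(v)-\Lambda(v')\in N(v)\cap N(v')=\{0\}.$$

Adding an auxiliary independent vector gives additivity for dependent vectors as well. If $v,v'$ are independent and $\Lambda(v)=0$, then $\Lambda(v')\in N(v')\cap N(v'-v)=\{0\}$. Since $\Lambda(e_1)\neq0$, it follows that $\Lambda(v)\ne0$ for all $v\ne0$.

We may thus write $\Lambda(tv)=s_v(t)\Lambda(v)$. Additivity and (13) give $s_v=s_{v+v'}=s_{v'}$ for independent $v,v'$. So $s=s_v$ does not depend on $v$. It is additive and multiplicative on $\mathbb R$, with $s(1)=1$. Hence $s$ is the identity, which proves the claim.

Define an affine vector field $a$ by $\langle a(\eta),b\rangle=\Lambda(b)(\eta)$. At $\eta\in\Gamma$, this expression vanishes exactly when $b$ is tangent to $\Gamma$. Thus $a$ is a nowhere vanishing normal field along $\Gamma$. Rotating it through a right angle exhibits $\Gamma$ as a closed orbit of an affine vector field in the plane. Such an orbit is an ellipse. ∎

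**Lemma 8.** *Under either assumption of Lemma 6, identity (6) holds for $f$ on all of $U$.*

*Proof.* Let $\Sigma\subset\mathbb R^3$ be the graph of $g$ over $U^*$, parametrized by $y\in U$. By Lemmas 6 and 7, the plane

$$t=\langle\eta,x\rangle-f(x)+r\qquad(x\in O,\ 0<r<r_0)$$

cuts $\Sigma$ in an ellipse. These planes form an open family. Recall that a polynomial of degree at most two that vanishes at five points of an ellipse vanishes on the whole ellipse.

Take a plane $\Pi_0$ of the family. Choose distinct points $p_0,\dots,p_4$ on its ellipse so that the chords $p_1p_2$ and $p_3p_4$ cross. Tilt $\Pi_0$ slightly about each of these chords, obtaining planes $\Pi_1,\Pi_2$ of the family with ellipses $\Gamma_1,\Gamma_2$. The line $\Pi_1\cap\Pi_2$ passes through the crossing point, which is inside $\Gamma_1$. So $\Gamma_1$ and $\Gamma_2$ have two common points.

Polynomials of degree at most two on $\mathbb R^3$ form a space of dimension ten. Hence some nonzero such polynomial $Q$ vanishes at these two points, at three further points of each $\Gamma_i$, and at $p_0$. It then vanishes on $\Gamma_1\cup\Gamma_2$.

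Every plane through $p_0$ close to $\Pi_0$ meets $\Gamma_1\cup\Gamma_2$ in four points near $p_1,\dots,p_4$. Thus $Q$ vanishes on its whole ellipse. These planes cover a neighbourhood of $p_1$, so $Q$ vanishes on a nonempty open part of $\Sigma$.

Let $\Omega\subset U$ be the interior of the set of parameters at which $Q$ vanishes. Let $o\in U$ lie in the closure of $\Omega$, and take $O$ and $r_0$ for this point. Choose a disc $O'\subset O$ centred at $o$ with $D<r_0$ on $O'\times O'$, and choose $y'\in\Omega\cap O'$.

For $y\in O'\setminus\{y'\}$, let $x$ be the point of $[y,y']$ on the bisector of $y$ and $y'$. Then $y,y'\in S(x,r)$ for some $0<r<r_0$. The polynomial $Q$ vanishes on an arc of the corresponding ellipse, and hence at the point with parameter $y$. Therefore $O'\subset\Omega$. By connectedness, $\Omega=U$.

Lemma 2 now gives (6) for $g$, and (5) transfers it to $f$. ∎

### 3.3. The classification

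**Theorem 1.** *Under (A1) and (A2), the following are equivalent.*

*(a) Algorithm 1 converges in norm for every finite family of nonempty compact convex subsets of $U$ and every starting point.*

*(b) No finite product of Bregman projections onto segments interchanges two distinct points of $U$.*

*(c) All Bregman projections onto compact convex subsets of $U$ are nonexpansive for some metric $d$ such that each $d(x,\cdot)$ is strictly increasing along rays from $x$.*

*(d) There is a positive function $w$ on $U$ with $w(y)D_f(x,y)=w(x)D_f(y,x)$ for all $x,y$.*

*(e) The graph of $f$ lies on a quadric.*

*When these conditions hold, the metric in (c) can be taken to be the spherical, Euclidean or hyperbolic metric (9).*

*Proof.* Lemma 2 gives (d) ⇔ (e). Lemmas 3 and 4, with Lemma 1(i), give (e) ⇒ (c). Clearly (a) ⇒ (b).

Assume (b) or (c). Any three points of $U$ lie in an affine plane $L$. The restriction of $f$ to $L\cap U$ is a kernel. Its Bregman distance and its projections are restrictions of those of $f$, so it satisfies one of the assumptions of Lemma 6. Lemma 8 gives (6) for the three points. By Lemma 2, (d) holds.

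It remains to prove (e) ⇒ (a). The metric (9) is norm continuous in each variable, so it induces the norm topology on the compact set $C_m$. By Lemma 4, the map $P=P_{C_m}\cdots P_{C_1}$ is continuous on $C_m$. By Schauder's theorem it has a fixed point $p$ there.

The sequence $d(x_n,p)$ decreases to a limit $\delta$. Let $z$ be a cluster point of $(x_n)$. Then $d(z,p)=d(Pz,p)=\delta$. If $\delta=0$, then $z=p$. If $\delta>0$, equality holds in Lemma 4 at each of the $m$ projections. Hence $Pz-p$ is a positive multiple of $z-p$. Since $d(p,\cdot)$ increases strictly along rays, $Pz=z$.

In both cases $z$ is a fixed point of $P$. So $d(x_n,z)$ is nonincreasing and has a subsequence tending to zero. Therefore $x_n\to z$. ∎

**Corollary 1.** *Assume (A1) and (A2), with $U=E$ and $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. Then Algorithm 1 always converges if and only if $f$ is quadratic. In that case $E$ is isomorphic to a Hilbert space.*

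*Proof.* A quadratic kernel satisfies (e). Conversely, assume (e). Expanding (7) and $[X,X]=0$ gives

$$w=\ell+\kappa f,\qquad \kappa f^2+2\ell f=Q,$$

with $\ell$ affine and $Q$ quadratic. Hence $w^2=\ell^2+\kappa Q$. If $\kappa\ne0$, then $f$ grows at most linearly along each line, contrary to the hypothesis. Thus $\kappa=0$.

The affine function $w=\ell$ is positive on $E$, so it is constant and $f$ is quadratic. By continuity and the growth condition, the homogeneous quadratic part of $f$ is the square of an equivalent Hilbert norm. ∎

**Remark 1.** In a Hilbert space, all three geometries occur.

| Kernel | Weight $w$ | Metric $d$ |
|---|---|---|
| $\frac12\lVert x\rVert^2$ | $1$ | $d=\lVert x-y\rVert$ |
| $\sqrt{1+\lVert x\rVert^2}$ | $f$ | $\cos d=\dfrac{1+\langle x,y\rangle}{w(x)w(y)}$ |
| $-\sqrt{1-\lVert x\rVert^2}$, for $\lVert x\rVert<1$ | $-f$ | $\cosh d=\dfrac{1-\langle x,y\rangle}{w(x)w(y)}$ |

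The dimension bound in (A1) is necessary. On the real line, every Bregman projection is the metric projection.

## 4. Application

The products constructed in Section 3 may have many factors. We now obtain periodic orbits with only two factors. Both constructions use the following lemma.

**Lemma 9.** *Let $\sigma\in(0,1]$, and let $M$ be a symmetric positive semidefinite $3\times3$ matrix that is not a multiple of the identity. There exist $k\in\{1,2\}$, an orthogonal $k\times k$ matrix $R$, and $3\times k$ matrices $H,K,Z$ such that:*

*(i) for a unit vector $v_0$, the orbit $v_j=R^jv_0$ has least period $N\ge2$;*

*(ii) $H$ is injective and $HR=(1-\sigma)H+\sigma Z$;*

*(iii) $S_1=K^{\mathsf T}M(H-K)$ and $S_2=Z^{\mathsf T}(K-Z)$ are symmetric and positive definite.*

*Proof.* Let $e_1,e_2,e_3$ be orthonormal eigenvectors of $M$, with eigenvalues $m_1,m_2,m_3$.

Suppose first that $M$ has rank one, with $m_1>0$. Take $k=1$, $R=-1$, $\gamma=2/\sigma-1$ and

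$$H=2e_1+e_2,\qquad Z=-\gamma H,\qquad K=e_1-(3+5\gamma)e_2.$$

Then (i) and (ii) hold, $S_1=m_1$ and $S_2=\gamma$.

Otherwise we can arrange that $m_1>0$ and $m_2\ne m_3$. Take $k=2$, and let $Z$ have columns $e_1$ and $-e_1+e_2+e_3$. Put

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R=\exp(2\pi J/N),\qquad \tau=\frac{2\pi}{N\sigma}.$$

For large $N$ and $l\in\mathbb R^2$, set

$$H=Z\big(I+\sigma^{-1}(R-I)\big)^{-1},\qquad K=Z+\tau\big(\tfrac12Z+(e_2-e_3)l^{\mathsf T}\big).$$

Then (i) and (ii) hold, and $S_2=\frac\tau2Z^{\mathsf T}Z$. As $N\to\infty$,

$$\tau^{-1}S_1\longrightarrow-Z^{\mathsf T}MZ\big(J+\tfrac12I\big)-\begin{pmatrix}0\\m_2-m_3\end{pmatrix}l^{\mathsf T},$$

locally uniformly in $l$.

The upper left entry of the limit is $m_1/2>0$, and its second row can be prescribed arbitrarily through $l$. Choose $l$ so that the limit is symmetric and positive definite. The difference of its off-diagonal entries is a nonconstant affine function of $l_1$. By the intermediate value theorem, for large $N$ a small change of $l_1$ makes $S_1$ symmetric while keeping it positive definite. ∎

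### 4.1. Application to zeros of a sum of two operators

**Theorem 2.** *Let $E$ be reflexive with $\dim E\ge3$, let $f:E\to\mathbb R$ be a strongly convex kernel, and let $\sigma\in(0,1]$. Consider (3) with $T=\mathrm{Res}_G^f\circ B^f$ and $\alpha_n\in[0,1]$.*

*(i) Suppose that $f$ is quadratic. Then $E$ is isomorphic to a Hilbert space. For every maximal monotone $G$ and Bregman inverse strongly monotone $B$ such that (2) is solvable, the sequence (3) converges to a solution. The convergence is weak if $\alpha_n\equiv0$, and strong if $\alpha_n\to0$ and $\sum\alpha_n=\infty$.*

*(ii) Suppose that $f$ is not quadratic. Then there exist a Lipschitz convex function $\psi$, a bounded Bregman inverse strongly monotone map $B:E\to E^*$ and a point $x_1$ with the following properties. Problem (2) with $G=\partial\psi$ is solvable. For every anchor $u$ there is $\bar\alpha>0$ such that, whenever $\alpha_n\le\bar\alpha$ and $\alpha_n\to0$, the sequence (3) approaches in norm a periodic sequence of least period $N\ge2$ containing no solution of (2).*

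*Proof.* (i) This part is classical. The homogeneous quadratic part of $f$ defines an equivalent Hilbert norm. In that norm, $B^f$ and $\mathrm{Res}^f_G$ are firmly nonexpansive, so $(1-\sigma)I+\sigma T$ is averaged. The iterates of an averaged map with a fixed point converge weakly to a fixed point [20, Chapter 5]. Its Halpern iterates converge strongly to a fixed point when $\alpha_n\to0$ and $\sum\alpha_n=\infty$ [21].

(ii) *Step 1: two Hessians that are not proportional.* There is a three-dimensional subspace $L$ on which $f$ is not quadratic. Let $g$ be the conjugate of $f|_L$. Then $\nabla g:L^*\to L$ is a Lipschitz bijection. By Rademacher's theorem, its derivative $g''$ exists almost everywhere, and it is symmetric and positive semidefinite almost everywhere. By the area formula, $g''(\bar\xi)$ is positive definite at some point $\bar\xi$. Choose coordinates on $L$ so that $g''(\bar\xi)=I$.

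Suppose that $g''=\mu I$ almost everywhere for a scalar function $\mu$. For $j\ne i$ we would have $\partial_i\mu=\partial_j(\partial_i\partial_jg)=0$ in distributions. Then $g$ and $f|_L$ would be quadratic. So there is a point $\bar\eta$ at which $M=g''(\bar\eta)$ satisfies the hypothesis of Lemma 9. Take $H,K,Z$ and $v_j$ from that lemma, and put

$$\mathcal V=\{0,v_0,\dots,v_{N-1}\},\qquad\nu=\bar\xi-\bar\eta.$$

*Step 2: the orbit.* For small $\varepsilon>0$ and $v\in\mathcal V$, define points of $L$ by

$$y(v)=\nabla g(\bar\eta+\varepsilon Kv),\qquad z(v)=\nabla g(\bar\xi+\varepsilon Zv).$$

Put $\xi(0)=\nabla f(z(0))$. Since $0\le1-\sigma<1$, the recursion

$$\xi(v_{j+1})=(1-\sigma)\xi(v_j)+\sigma\nabla f(z(v_j)) \tag{14}$$

has a unique $N$-periodic solution in $E^*$. Uniqueness of the periodic solution in $L^*$ and Lemma 9(ii) give $\xi(v)|_L=\bar\xi+\varepsilon Hv$. Set

$$a(v)=\xi(v)-\nabla f(y(v)),\qquad b(v)=\nabla f(y(v))-\nabla f(z(v)).$$

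Their restrictions to $L$ are $\nu+\varepsilon(H-K)v$ and $-\nu+\varepsilon(K-Z)v$, respectively.

*Step 3: the operators.* Put

$$p(v)=\langle\nu,y(v)\rangle+\tfrac{\varepsilon^2}{2}v^{\mathsf T}S_1v,\qquad q(v)=-\langle\nu,z(v)\rangle+\tfrac{\varepsilon^2}{2}v^{\mathsf T}S_2v.$$

For $v,v'\in\mathcal V$ we have

$$y(v')-y(v)=\varepsilon MK(v'-v)+o(\varepsilon),\qquad z(v')-z(v)=\varepsilon Z(v'-v)+o(\varepsilon).$$

It follows that

$$p(v')-p(v)-\langle a(v),y(v')-y(v)\rangle=\tfrac{\varepsilon^2}{2}(v'-v)^{\mathsf T}S_1(v'-v)+o(\varepsilon^2),$$

$$q(v')-q(v)-\langle b(v),z(v')-z(v)\rangle=\tfrac{\varepsilon^2}{2}(v'-v)^{\mathsf T}S_2(v'-v)+o(\varepsilon^2).$$

Fix $\varepsilon$ so small that these numbers are positive whenever $v\ne v'$. Define Lipschitz convex functions on $E$ by

$$\varphi(x)=\max_{v\in\mathcal V}\big\{p(v)+\langle a(v),x-y(v)\rangle+\delta\|x-y(v)\|\big\},$$

$$\psi(x)=\max_{v\in\mathcal V}\big\{q(v)+\langle b(v),x-z(v)\rangle\big\}.$$

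For small $\delta>0$, the term indexed by $v$ attains the first maximum at $y(v)$ and the second at $z(v)$. Thus $\partial\varphi(y(v))$ contains the closed ball of radius $\delta$ about $a(v)$, and $b(v)\in\partial\psi(z(v))$.

Let

$$G=\partial\psi,\qquad B=\nabla f-\nabla f\circ\mathrm{Res}^f_{\partial\varphi}.$$

Both resolvents are everywhere defined and single-valued, since $f+\varphi$ and $f+\psi$ are continuous and strongly convex. We have $B^f=\mathrm{Res}^f_{\partial\varphi}$ and $Bx\in\partial\varphi(B^fx)$. Hence $B$ is bounded, and it is Bregman inverse strongly monotone because $\partial\varphi$ is monotone. By construction,

$$\|\nabla f(x)-\xi(v)\|\le\delta\quad\Longrightarrow\quad B^fx=y(v)\ \text{ and }\ Tx=z(v). \tag{15}$$

In particular, $z(0)$ is a fixed point of $T$, so (2) is solvable.

*Step 4: the iteration.* Take $x_1=\nabla f^*(\xi(v_1))$, and put

$$r_n=\|\nabla f(x_n)-\xi(v_n)\|,\qquad c_u=\max_j\|\nabla f(u)-\xi(v_j)\|.$$

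If $r_n\le\delta$, then (3), (14) and (15) give

$$r_{n+1}\le(1-\sigma)r_n+\alpha_nc_u.$$

Set $\bar\alpha=\sigma\delta/c_u$. By induction, $r_n\le\delta$ for all $n$. Since $\alpha_n\to0$, we get $r_n\to0$. Thus $x_n-\nabla f^*(\xi(v_n))\to0$.

The $N$ points $\nabla f^*(\xi(v_j))$ are distinct because $H$ is injective. If one of them were fixed by $T$, then (14) and (15) would give $\xi(v_{j+1})=\xi(v_j)$, a contradiction. ∎

**Remark 2.** In [13, Algorithm 1], take $C=E$, $F=0$, $A=0$, $T_j=I$, $B_i=B$, $\theta_n=0$, $\tau_n=1$ and constant weights. The algorithm reduces to (3) with $\sigma=\sum_i\sigma_{i,n}$. The sequence $\alpha_n=\min\{1,\bar\alpha\}/(n+1)$ is admissible there.

By Theorem 2(ii), the conclusion of [13, Theorem 1] therefore fails for every non-quadratic kernel that it admits when $\dim E\ge3$. In particular, it fails for every admissible kernel on a space that is not isomorphic to a Hilbert space, such as $L^p[0,1]$ with $1<p<2$. The failure lies in the forward–backward step. Neither Definition 3 nor [13] requires $B$ to be monotone, and we do not claim that our $B$ is monotone.

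### 4.2. Application to alternating projections

**Theorem 3.** *Let $\dim E\ge4$. Let $f$ be a kernel whose restrictions to finite-dimensional affine subspaces are $C^\infty$ with positive definite Hessian. If the graph of $f$ does not lie on a quadric, there are polytopes $C_1,C_2\subset U$ such that $P_{C_2}P_{C_1}$ has a periodic orbit of least period at least two.*

*Proof.* By Lemma 2, identity (6) fails at some triple. Restricting to an affine subspace through that triple, we may assume $E=\mathbb R^4$.

We claim that there are $\bar x\ne\bar y$ such that $f''(\bar x)$ and $f''(\bar y)$ are not proportional on the kernel of the functional $\nabla f(\bar x)-\nabla f(\bar y)$. Suppose not. Fix $x$ and use $f''(x)$ as the inner product. Take the two points $x$ and $x+tv$ and let $t\to0$. This shows that $f'''(x)(v,a,a)$ has the same value for all unit vectors $a\perp v$.

Put $w=(\det f'')^{-1/6}$, and write subscripts for partial derivatives. The symmetric tensor

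$$A_{ijk}=wf_{ijk}+w_if_{jk}+w_jf_{ik}+w_kf_{ij}$$

has the same property, and it is trace-free with respect to $f''$. Hence $A(v,a,a)=-\frac13A(v,v,v)$ for orthonormal $v,a$. Along a unit-speed great circle $v(\theta)$, the function $\chi=A(v,v,v)$ therefore satisfies

$$\chi''=6A(v,v',v')-3\chi=-5\chi.$$

Since $\chi$ is $2\pi$-periodic, it vanishes. Thus $A\equiv0$.

The equation $\partial_lA_{ijk}=\partial_kA_{ijl}$ now reads

$$w_{il}f_{jk}+w_{jl}f_{ik}=w_{ik}f_{jl}+w_{jk}f_{il}.$$

Contracting $j,k$ with the inverse Hessian gives $w''=\kappa f''$ for a scalar function $\kappa$. Symmetry of third derivatives gives $\kappa_kf_{ij}=\kappa_jf_{ik}$, so $\kappa$ is constant. Thus $w=\kappa f+\ell$ with $\ell$ affine. The third derivative of $\frac\kappa2f^2+\ell f$ equals $A=0$, so the graph lies on a quadric. This contradiction proves the claim.

Put $\nu=\nabla f(\bar x)-\nabla f(\bar y)$ and $L=\ker\nu$. Choose coordinates on $L$ in which the two restricted Hessians are $I$ and $M^{-1}$. Apply Lemma 9 with $\sigma=1$, so that $Z=HR$. Choose $a$ with $\langle\nu,a\rangle=1$, and set

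$$y_j=\bar y+\varepsilon MKv_j-\tfrac{\varepsilon^2}{2}(v_j^{\mathsf T}S_1v_j)a,\qquad x_{j+1}=\bar x+\varepsilon Zv_j+\tfrac{\varepsilon^2}{2}(v_j^{\mathsf T}S_2v_j)a.$$

Since $x_j=\bar x+\varepsilon Hv_j+O(\varepsilon^2)$, Taylor expansion gives

$$\langle\nabla f(x_j)-\nabla f(y_j),y_i-y_j\rangle=-\tfrac{\varepsilon^2}{2}(v_i-v_j)^{\mathsf T}S_1(v_i-v_j)+O(\varepsilon^3),$$

$$\langle\nabla f(y_j)-\nabla f(x_{j+1}),x_{i+1}-x_{j+1}\rangle=-\tfrac{\varepsilon^2}{2}(v_i-v_j)^{\mathsf T}S_2(v_i-v_j)+O(\varepsilon^3).$$

For small $\varepsilon$, both are negative when $v_i\ne v_j$, and $x_0,\dots,x_{N-1}$ are distinct. Let $C_1=\operatorname{conv}\{y_j\}$ and $C_2=\operatorname{conv}\{x_j\}$. By Lemma 1(ii), $P_{C_1}x_j=y_j$ and $P_{C_2}y_j=x_{j+1}$. ∎

## 5. Numerical Illustration

For particular kernels, periodic orbits can be checked by hand.

**Example 1 (alternating projections).** Let $f(x)=\sum_i(x_i\log x_i-x_i)$ on $(0,\infty)^4$, and put

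$$x=(4,1,20,10),\quad x'=(1,4,10,20),\quad y=(20,10,1,4),\quad y'=(10,20,4,1).$$

Direct calculation gives

$$\langle\nabla f(x)-\nabla f(y),y'-y\rangle=\langle\nabla f(y)-\nabla f(x'),x-x'\rangle=-\log2.$$

The same holds with primed and unprimed points interchanged. Alternating projections onto $[y,y']$ and $[x,x']$ therefore follow the cycle $x,y,x',y',x$.

**Example 2 (forward–backward splitting).** On $\mathbb R^2$ let $f(x)=h(x_1)+h(x_2)$, where $h(t)=t^2/2$ for $t\ge0$ and $h(t)=5t^2$ for $t\le0$. This kernel is strongly convex and has a Lipschitz gradient. Consider the segments

$$I_1=\{y(t)=(30,-3)+t(10,-2):|t|\le1\},$$

$$I_2=\{x(s)=(-3,30)+s(2,10):|s|\le1\}.$$

With $\nu=(-60,60)$ and $N_I$ denoting the normal cone operator, set

$$B=\nabla f-\nabla f\circ\mathrm{Res}^f_{\nu+N_{I_1}},\qquad G=-\nu+N_{I_2}.$$

Let $\operatorname{clip}$ denote truncation to $[-1,1]$. The optimality conditions on the two segments give

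$$B^fx(s)=y\big(\operatorname{clip}(9s/7)\big),\qquad \mathrm{Res}_G^f\,y(t)=x\big(\operatorname{clip}(-9t/7)\big).$$

Hence $Tx(s)=x(\operatorname{clip}(-81s/49))$. The range of $T$ lies in $I_2$, so $x(0)$ is the unique solution of (2). Also $D_f(x(0),x(s))=70s^2$. Table 1 shows this distance increasing along the iteration, contrary to [13, Lemma 1(iii)].

**Table 1:** The iterates $x(s_{n+1})=Tx(s_n)$ with $s_1=0.1$.

| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $s_n$ | 0.100 | −0.165 | 0.273 | −0.452 | 0.747 | −1 | 1 |
| $D_f(x(0),x(s_n))$ | 0.70 | 1.91 | 5.23 | 14.28 | 39.03 | 70 | 70 |

## 6. Conclusion

In dimension at least two, cyclic Bregman projections converge for all finite families of compact convex sets exactly when the graph of the kernel lies on a quadric. These kernels carry a Euclidean, spherical or hyperbolic metric for which the projections are nonexpansive.

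Forward–backward splitting with Bregman inverse strongly monotone operators has a similar rigidity. For strongly convex kernels on reflexive spaces of dimension at least three, it solves every solvable problem only when the kernel is quadratic, even with relaxation and anchoring. Within this class of kernels, convergence on a space not isomorphic to a Hilbert space therefore requires a different algorithm or different hypotheses on the operators, such as those of [12].
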